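# On the Exact Timescales of Gradient Flow for Gaussian Multi-index Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bietti, Bruna and Pillaud-Vivien proved that a two-timescale gradient flow learns a Gaussian multi-index model in time $O(d^{s^*-1}\vee\log d)$, where $s^*$ is the largest leap exponent of the target. We determine the exact asymptotics of this flow. For a learner of rank $r$, the escape time from the saddle of exponent $s$, divided by $(d/r)^{s-1}$, converges in law to the blow-up time of an explicit matrix ODE started from a Wishart matrix. The limits attached to different saddles are independent. This holds for every target in $H^{s^*}$ and every leap $s\ge2$, except for a leap two that follows a leap one. The exception is real: for each $a\in[0,1]$ we construct a polynomial with $s^*=2$ that is learned in time $d^{a+o(1)}$. The leap exponents therefore determine the order of the learning time precisely when they do not form the set $\{1,2\}$.

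## 1. Introduction

### 1.1 Background

A multi-index function depends on a high-dimensional input through a few linear features. These functions are a standard test of how gradient methods discover features. With one feature and Gaussian inputs, the difficulty is governed by the first nonzero Hermite coefficient of the target [DH18, BGJ21]. With several features, the directions already found help to expose the others, and the relevant quantities are the *leap exponents* [ABM23, DKL+23].

Bietti, Bruna and Pillaud-Vivien [BBP23] developed this picture for arbitrary link functions. In their flow, the link function is fitted instantaneously while the feature subspace moves by gradient ascent. Their main theorem associates a flag of saddles with the target and bounds by $O(d^{s-1}\vee\log d)$ the time needed to leave a saddle of exponent $s$. We ask whether these bounds are attained, and with what constant and what law.

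### 1.2 The model and its loss representation

The target is $F(x)=f(W_*^\top x)$, where $x\sim\mathcal N(0,I_d)$ and $W_*\in\mathbb R^{d\times q}$ has orthonormal columns. The link $f$ is centered, lies in the Gaussian Sobolev space $H^1$, and satisfies $\partial_vf\ne0$ for all $v\ne0$.

The learner holds $W\in\mathbb R^{d\times r}$ with orthonormal columns, where $r\ge q$. Once the link is optimized, minimizing the squared error amounts to maximizing $L(W)=\|\mathbb E[F\mid W^\top x]\|^2$. We study
$$\dot W=(I-WW^\top)\nabla L(W),\qquad W_0\text{ uniformly distributed}.$$
By [BBP23, §§3.1, 3.3], $L(W)=\ell(G)$ depends only on $G=W_*^\top WW^\top W_*$, and
$$\dot G=2\,(NG+GN-2GNG),\qquad N:=\nabla\ell(G)\succeq0.\tag{1}$$
The *learning time* is $\tau^*(\eta)=\inf\{t:G_t\succeq(1-\eta)I\}$.

We fix $f$ and let $d\to\infty$. The rank $r$ is either fixed, or tends to infinity with $r=o(d)$. We write
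$$\varepsilon=r/d,\qquad \mathsf t_1=\log(1/\varepsilon),\qquad \mathsf t_s=\varepsilon^{1-s}\quad(s\ge2).$$

### 1.3 Main Results

The target defines subspaces $\{0\}=V_1\subseteq V_2\subseteq\cdots$ of $\mathbb R^q$ (Section 2.2). An integer $s$ is a *leap* if $V_s\ne V_{s+1}$. The corresponding saddle is the orthogonal projector $\Pi_{V_s}$.

**First main result: the law of the escape times.**

**Theorem A** (informal version of Theorem 7 and Corollary 8). *Let $s\ge3$ be a leap, or let $s=2$ be the first leap. There is an explicit ODE, with solution $\mathsf Y_s$ blowing up at a time $T_s\in(0,\infty)$, such that*
$$G_{u\mathsf t_s}=\Pi_{V_s}+\varepsilon\,\mathsf Y_s(u)+o(\varepsilon)\qquad(0<u<T_s).$$
*The flow leaves the saddle at time $(T_s+o(1))(d/r)^{s-1}$, and the $T_s$ are independent. Unless the set of leaps is $\{1,2\}$, the learning time has exact order $\mathsf t_{s^*}$.*

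This sharpens the incremental learning theorem of [BBP23, §3.4] in four ways.

- Upper bounds on the escape times become asymptotic equivalents with a joint limit law.
- The distance to the saddle, bounded there by $d^{-1/2}$, is computed at its true order $r/d$.
- Overparametrization is shown to accelerate the flow by a factor of order $r^{s-1}$.
- The regularity assumption $H^{s^*+q}$ is weakened to $H^{s^*}$.

**Second main result: a leap two can be crossed faster.**

**Theorem B** (informal version of Theorem 13). *For every $a\in[0,1]$, some polynomial with leaps $\{1,2\}$ has learning time $d^{a+o(1)}$.*

The informal main theorem of [BBP23] and its lemma "Visiting saddles" assert that the timescales $d^{s-1}$ are always attained. Theorem B disproves this. The assertion rests on the "Correlation upper bound" in Appendix D.2 of that paper, whose proof identifies $\|QG\|$ with $\|QGQ\|$ for a projector $Q$. The first of these can be as large as the square root of the second. Our lower bounds therefore need a different argument. The upper bound on the learning time in [BBP23] is unaffected, and we obtain a short proof of it along the way.

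### 1.4 Further Related Works

For $q=1$, Pillaud-Vivien and Schertzer [PS25] show that the joint flow on the link and the direction has timescale of order $d^{s-1}$. Şimşek, Bendjeddou and Hsu [SBH25] give two-sided bounds on the first escape of a neuron with a fixed activation. They also exhibit a change of stability of an averaged direction, similar in spirit to the instability of Section 4. Li, Li, Wu and Wang [LLWW26] study two ReLU neurons on a teacher with leaps one and two. For multi-spiked tensors, Ben Arous, Gerbelot and Piccolo [BGP24] show how the initial overlaps determine the order of recovery. Kumar and Haupt [KH24, KH25] approximate the training of homogeneous networks by a homogeneous ascent equation near the origin and near certain saddles. Our limiting ODE is of this type.

Sample complexity is a separate question, studied through spectral methods and computational lower bounds in [DLB25, LM26]. We know of no earlier limit law for the escape times of general multi-index targets.

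### 1.5 Roadmap through the Article

Section 2 collects the algebraic tools. Section 3 states the main theorem and derives it from three lemmas. Section 4 presents the counterexamples. The longer proofs are in the Appendix.

**Notations.** We write $\|\cdot\|$ for operator and $L^2$ norms, and $|\cdot|$ for Euclidean and Frobenius norms. The eigenvalues of $G$ are $g_1\ge\dots\ge g_q$, with eigenvectors $v_i$. For a subspace $S$ we put $Q=I-\Pi_S$ and $\rho_S(G)=\operatorname{tr}(QG)$. The Schur complement $G/S$ is the inverse of $QG^{-1}Q$ on $S^\perp$. Matrices on $S^\perp$ are extended by zero. The $h_k$ are the orthonormal Hermite polynomials.

## 2. Preliminaries

### 2.1 Hermite decomposition

Write $f=\sum_{k\ge1}f_k$, where $f_k$ has Hermite degree $k$. Then $f\in H^s$ means $\sum_kk^s\|f_k\|^2<\infty$. The rule $h_k(v\cdot z)\leftrightarrow v^{\otimes k}$, for unit $v$, identifies $f_k$ isometrically with a symmetric $k$-linear form $F_k$. It identifies $\partial_xf_k$ with $\sqrt k\,F_k(x,\cdot,\dots,\cdot)$.

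A matrix $M$ acts in each degree by $M^*F_k=F_k(M\cdot,\dots,M\cdot)$. For $G=MM^\top\preceq I$, define
$$\langle\varphi,\psi\rangle_G=\langle M^*\varphi,M^*\psi\rangle=\sum_{\beta\in\mathbb N^q}g^\beta\varphi_\beta\psi_\beta,$$
where $g^\beta=\prod_ig_i^{\beta_i}$ and the Hermite coefficients are taken in an eigenbasis of $G$. In degree $k$ this form is given by $G^{\otimes k}$, so $\|\varphi\|_G$ increases with $G$ in the Loewner order. The formulas of [BBP23, §§3.1, 3.3] read
$$\ell(G)=\|f\|_G^2,\qquad x^\top Nx'=\langle\partial_xf,\partial_{x'}f\rangle_G.\tag{2}$$
Thus $N$ is continuous on $\{0\preceq G\preceq I\}$ and smooth where $\|G\|<1$. It splits as $N=\sum_kN_k$, where $N_k\succeq0$ is the contribution of $f_k$.

### 2.2 Flat subspaces

Expand $f$ in a Hermite basis adapted to $S\oplus S^\perp$. The *transverse degree* of a term is its degree in the variables of $S^\perp$. Let $f_S$ be the part of transverse degree zero, so that $\ell(\Pi_S)=\|f_S\|^2$.

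**Definition 1.** The subspace $S$ is *$s$-flat* if $f$ has no term of transverse degree in $\{1,\dots,s-1\}$.

**Lemma 2.** *There is a smallest $s$-flat subspace $V_s$. These subspaces increase with $s$ and eventually equal $\mathbb R^q$. The matrix $N(\Pi_{V_s})$ is positive definite on $V_s$.*

*Proof.* By multilinearity, $S$ is $s$-flat if and only if, for all $k$, the vector $F_k(\cdot,y_2,\dots,y_k)$ lies in $S$ whenever at most $s-2$ of the $y_i$ lie outside $S$. This property passes to intersections, which gives $V_s$.

The sequence increases because $(s+1)$-flatness implies $s$-flatness. Its limit $V$ is flat to all orders, so $f=f_V$ and $V=\mathbb R^q$.

For $z\in V_s$ we have $z^\top N(\Pi_{V_s})z=\|\partial_zf_{V_s}\|^2$. If this vanished for some $z\neq0$, then $V_s\cap z^\perp$ would be $s$-flat, contradicting minimality. ∎

For a leap $s$ we set $E_s=V_{s+1}\cap V_s^\perp$. The largest leap is $s^*$.

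These are the regrouped flag and exponents of [BBP23]. Their recursion takes the least positive transverse degree $j$ at the current subspace $S$. It then adds the vectors $F_k(\cdot,y_2,\dots,y_k)$ with fewer than $j$ of the $y_i$ outside $S$. So it stays inside $V_s$ while $j<s$, and it equals $V_s$ the first time that $j\ge s$.

### 2.3 Initialization

By rotation invariance, $G_0$ has the law of $(X+X')^{-1/2}X(X+X')^{-1/2}$. Here $X,X'$ are independent standard $q\times q$ Wishart matrices with $r$ and $d-r$ degrees of freedom. The law of large numbers gives
$$G_0/\varepsilon\longrightarrow\Xi\succ0\tag{3}$$
in law. If $r$ is fixed, $r\Xi$ is Wishart with $r$ degrees of freedom. If $r\to\infty$, then $\Xi=I$.

By Skorokhod's theorem we may couple the initializations so that (3) holds almost surely. All limits below are almost sure in this coupling, and hence hold in law. Implicit constants may depend on $f$ and $\Xi$.

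### 2.4 Basic properties of the flow

**Lemma 3.** *If $0\prec G_0\prec I$, the solution of (1) is global and satisfies $0\prec G_t\prec I$. Moreover:*

(a) *The eigenvalues of $G_t$ are nondecreasing, and $|\dot G|^2\le4\frac{d}{dt}\ell(G)$.*

(b) *For smooth $\phi$, $\frac d{dt}\operatorname{tr}\phi(G)=4\sum_i\phi'(g_i)g_i(1-g_i)\,v_i^\top Nv_i$. In particular, $\frac d{dt}\log\det G=4\operatorname{tr}((I-G)N)$.*

(c) *If $t=t(\varepsilon)$ satisfies $\int_0^t\operatorname{tr}(QNQ)\to0$, then $(G_t/S)/\varepsilon\to\Xi/S$.*

(d) *If $G_{t_0}\to\Pi_S$, then $\|G_t-\Pi_S\|\le C\sqrt{\rho_S(G_t)}+o(1)$ uniformly in $t\ge t_0$.*

*Proof.* We use the classical linearization of a Riccati equation by inversion. Equation (1) gives $G^{-1}-I=ZZ^\top$, where $\dot Z=-2NZ$ and $Z_0=(G_0^{-1}-I)^{1/2}$. Since $N$ is bounded, $Z$ stays finite and invertible.

We have $\frac d{dt}Z^\top Z=-4Z^\top NZ\preceq0$, so the eigenvalues of $G$ are nondecreasing. Also $\frac d{dt}\ell=4|(I-G)^{1/2}NG^{1/2}|^2$, while $|\dot G|\le4|(I-G)^{1/2}NG^{1/2}|$. This proves (a). Part (b) follows from $\frac d{dt}\operatorname{tr}\phi(G)=\operatorname{tr}(\phi'(G)\dot G)$.

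For (c), note that $4\int_0^\infty|N^{1/2}Z|^2\le|Z_0|^2=O(1/\varepsilon)$. By Cauchy–Schwarz,
$$|Q(Z_t-Z_0)|\le|Z_0|\Big(\int_0^t\operatorname{tr}(QNQ)\Big)^{1/2}=o(\varepsilon^{-1/2}).$$
Hence $\varepsilon QG_t^{-1}Q\to Q\Xi^{-1}Q$.

For (d), we have $\operatorname{tr}G_t\ge\dim S-o(1)$ by (a). So the $S$-block of $I-G_t$ has trace at most $\rho_S+o(1)$. The off-diagonal block of $G_t$ has norm at most $\sqrt{\rho_S}$. ∎

## 3. Description of the dynamics

### 3.1 The limiting equation

Let $s\ge2$ be a leap. Let $f^{(s)}\neq0$ be the part of $f$ whose transverse degree relative to $V_s$ is exactly $s$. For a symmetric matrix $Y$ on $V_s^\perp$, the expression
$$P_s(Y)=\|f^{(s)}\|^2_{I\oplus Y}$$
defines a homogeneous polynomial of degree $s$, positive when $Y\succ0$. Let $\mathsf Y_s$ solve
$$\dot{\mathsf Y}=2\big(\nabla P_s(\mathsf Y)\,\mathsf Y+\mathsf Y\,\nabla P_s(\mathsf Y)\big),\qquad\mathsf Y(0)=\Xi/V_s,\tag{4}$$
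and let $T_s$ be its maximal time of existence.

**Lemma 4.** *We have $0<T_s<\infty$, and $T_s$ depends only on the $E_s$-block of $\Xi/V_s$. For fixed $r$, these blocks multiplied by $r$ are independent Wishart matrices with $r-\dim V_s$ degrees of freedom.*

*Proof.* Put $\pi(B)=P_s(BB^\top)$. Then $\mathsf Y=BB^\top$ with $\dot B=\nabla\pi(B)$. For $y=|B|^2$ and $\hat B=B/|B|$, homogeneity gives
$$\dot y=4s\,\pi(\hat B)\,y^s,\qquad\tfrac{d}{du}\pi(\hat B)=y^{s-1}|\nabla^{\mathbb S}\pi(\hat B)|^2,\tag{5}$$
where $\nabla^{\mathbb S}$ is the spherical gradient. So $\pi(\hat B)$ stays above its positive initial value, and $y$ blows up in finite time.

Since $V_{s+1}$ is $(s+1)$-flat, $f^{(s)}$ involves only the variables of $V_{s+1}$. The $E_s$-block of (4) is therefore autonomous. Given this block, the equation is linear, so the block determines $T_s$.

The last claim is the block form of Bartlett's decomposition. Write $r\Xi=\Gamma\Gamma^\top$ in a basis adapted to the flag, with $\Gamma$ standard Gaussian. Then $r\,\Xi/V_s$ is the Gram matrix of the later rows of $\Gamma$, projected orthogonally to the first $\dim V_s$ rows. Conditionally on those first rows, its $E_s$-block has the stated law. The blocks of earlier leaps are functions of those rows. ∎

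**Definition 5.** A leap $s$ is *regular* if $s\ge3$, or if $s=2$ and $V_2=\{0\}$. A leap $s\ge2$ is *simple* if every $s$-flat subspace $R\subsetneq V_{s+1}$ satisfies $f_R=f_{V_s}$.

Simplicity is used only to identify where the flow lands after an escape. It is automatic when $\dim E_s=1$. It is also generic among targets with a prescribed flag.

**Proposition 6.** *For each leap $s$, add to $f$ a combination of Hermite polynomials of degrees $s$ and $s+1$ in the variables of $E_s$. For almost every choice of coefficients, the flag is unchanged and all leaps $s\ge2$ are simple.*

*Proof.* Each $V_j$ remains $j$-flat. Let $V_s\subsetneq R\subsetneq V_{s+1}$, with successive codimensions $m$ and $n$. Consider the terms of degree one in $V_{s+1}\cap R^\perp$, of degree $s-1$ or $s$ in $R\cap V_s^\perp$, and of degree zero elsewhere. If $R$ is $2$-flat, their coefficients vanish. These are at least $n+mn$ independent affine conditions, while $R$ ranges over a manifold of dimension $mn$.

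So for almost every choice, no $2$-flat subspace lies strictly between $V_s$ and $V_{s+1}$, and $V_s$ is not $(s+1)$-flat. Both claims follow by induction on $s$. ∎

### 3.2 Main theorem

Define the escape time from the saddle $V_s$ by
$$\tau_s(\delta)=\inf\{t\geq0:\rho_{V_s}(G_t)\ge\delta\}.$$

**Theorem 7 (Sharp incremental learning).** *Let $f\in H^{s^*}$. There is $\delta_0>0$, depending only on $f$, such that the following holds for every regular leap $s$.*

(i) *Locally uniformly in $u\in(0,T_s)$,*
$$G_{u\mathsf t_s}=\Pi_{V_s}+\varepsilon\,\mathsf Y_s(u)+o(\varepsilon).$$

(ii) *For every $\delta\in(0,\delta_0]$,*
$$(r/d)^{s-1}\,\tau_s(\delta)\longrightarrow T_s.$$
*The limits $T_s$ are independent. They are deterministic if $r\to\infty$.*

(iii) *If $s$ is simple, then $G_{u\mathsf t_s}\to\Pi_{V_{s+1}}$ locally uniformly in $u\in(T_s,\infty)$.*

**Corollary 8 (Time complexity).** *Let $f\in H^{s^*}$ and $\eta\in(0,1)$. Unless the set of leaps is $\{1,2\}$,*
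$$0<\liminf\frac{\tau^*(\eta)}{\mathsf t_{s^*}}\le\limsup\frac{\tau^*(\eta)}{\mathsf t_{s^*}}<\infty.$$
*If $s^*$ is regular and simple, then $(r/d)^{s^*-1}\tau^*(\eta)\to T_{s^*}$.*

**Example 9.** If $\dim E_s=1$, the relevant block of (4) is $\dot y=4s\|f^{(s)}\|^2y^s$. For a regular leap and fixed $r$ we obtain
$$\frac{\tau_s(\delta)}{d^{s-1}}\longrightarrow\frac{1}{4s(s-1)\|f^{(s)}\|^2\,\big(\chi^2_{r-\dim V_s}\big)^{s-1}}.$$
The running example of [BBP23] is
$$f=h_2(z_1)+h_4(z_2)+h_6(z_1)h_1(z_3)+h_3(z_1)h_5(z_3)h_3(z_4).$$
Its leaps are $2,3,4$, with $\dim V_s=0,2,3$ and $P_2=Y_{11}^2$, $P_3=Y_{44}^3$, $P_4=Y_{22}^4$. For $r=4$, the three escape times are asymptotic to
$$\frac{d}{8\chi_4^2},\qquad\frac{d^2}{24(\chi_2^2)^2},\qquad\frac{d^3}{48(\chi^2_1)^3},$$
with independent chi-square variables.

### 3.3 Proof of Theorem 7

The first lemma locates the places where the flow can be slow. For $s\ge2$, set
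$$\mathcal Z_s=\{G\preceq I:\ G\succeq\Pi_R\text{ and }\ell(G)=\ell(\Pi_R)\text{ for some $s$-flat }R\}.$$
This set is compact, because flatness is a closed condition on $R$. Let $\Phi_s(G)=\sum_i\int_{g_i}^1x^{1-s}dx$. By (3), $\Phi_s(G_0)=O(\mathsf t_{s-1})$.

**Lemma 10 (Occupation time).** *For $s\ge2$ and $\delta>0$, the set $\{t:\operatorname{dist}(G_t,\mathcal Z_s)\ge\delta\}$ has measure at most $C_{f,s,\delta}\,\Phi_s(G_0)$.*

*Proof.* Let $\alpha_\beta$ be the coefficients of $f$ in an eigenbasis of $G$. By (2), $g_iv_i^\top Nv_i=\sum_\beta\beta_i\alpha_\beta^2g^\beta$. Lemma 3(b) then gives
$$-\tfrac d{dt}\Phi_s(G)=4\sum_\beta\alpha_\beta^2w_\beta,\qquad w_\beta=g^\beta\sum_i\beta_i(1-g_i)g_i^{1-s}\geq0.$$
Since $\Phi_s\ge0$, it suffices to show that if this sum tends to zero along a sequence converging to $G$, then $G\in\mathcal Z_s$.

Pass to a subsequence along which the ordered eigenbases converge. Take $\beta$ whose limiting coefficient is nonzero, so that $w_\beta\to0$. Let $j$ be the degree of $\beta$ on $\ker G$.

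Suppose $1\le j\le s-1$. Keep in $w_\beta$ only the largest index $i$ in the support of $\beta$. The factor $g_i^{1-s}$ compensates all $j$ vanishing factors of $g^\beta$. So $w_\beta$ stays bounded below, a contradiction.

If $j=0$, then $w_\beta\to0$ forces $g_i\to1$ on the support of $\beta$.

Let $R=\ker(I-G)$. Each term of $f$ thus either involves only $R$, or has degree at least $s$ on $\ker G$. So $R$ is $s$-flat and $\ell(G)=\ell(\Pi_R)$. ∎

The second lemma shows that learning the earlier directions does not expose the later ones. It is the main step, and its conclusion can fail for $s=2$.

**Lemma 11 (Confinement).** *Let $s\ge3$ and $f\in H^s$, and let $S$ be $s$-flat. For each fixed $K$ and all small $\varepsilon$, we have $\rho_S(G_t)\le2\rho_S(G_0)$ on $[0,K\mathsf t_{s-1}]$.*

The third lemma describes the flow once it has reached a saddle.

**Lemma 12 (Plateau and escape).** *Let $f\in H^{s^*}$, let $s$ be a regular leap, and let $S=V_s$. Suppose there are times $t_0=o(\mathsf t_s)$ such that $G_{t_0}\to\Pi_S$ and $\rho_S(G_t)=O(\varepsilon)$ on $[0,t_0+\log^2(1/\varepsilon)]$. Then the limits in (i) and (ii) hold, and*
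$$\liminf\ell(G_{\tau_s(\delta)})>\ell(\Pi_S).\tag{6}$$

Lemmas 11 and 12 are proved in Appendices A and B.

*Proof of (i) and (ii).* If $s=2$, then $S=\{0\}$ and $\dot\rho_S=O(\rho_S^2)$, so we take $t_0=0$.

Let $s\ge3$. Every element of $\mathcal Z_s$ dominates $\Pi_{V_s}$. For each $n$, Lemma 10 therefore gives a constant $K_n$ and a time $t_0\le K_n\mathsf t_{s-1}$ with $G_{t_0}\succeq\Pi_{V_s}-I/n$. For small $\varepsilon$, Lemma 11 gives $\rho_{V_s}\le2\rho_{V_s}(G_0)$ up to time $(K_n+1)\mathsf t_{s-1}$. Letting $n\to\infty$ slowly enough as $\varepsilon\to0$ yields the hypotheses of Lemma 12. Independence follows from Lemma 4. ∎

*Proof of (iii).* Fix $T_s<u<K$. We have $\rho_{V_{s+1}}=O(\varepsilon)$ on $[0,K\mathsf t_s]$. This is trivial if $V_{s+1}=\mathbb R^q$. Otherwise $3\le s+1\le s^*$, and Lemma 11 applies.

The interval $[\tau_s(\delta_0),u\mathsf t_s]$ is much longer than $\mathsf t_{s-1}$. By Lemma 10, it contains times at which the distance to $\mathcal Z_s$ tends to zero. Any limit point $G$ at these times satisfies $\Pi_R\preceq G\preceq\Pi_{V_{s+1}}$ and $\ell(G)=\ell(\Pi_R)$ for some $s$-flat $R$.

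By (6) and the monotonicity of $\ell$ along the flow, $f_R\ne f_{V_s}$. Simplicity forces $R=V_{s+1}$, so $G=\Pi_{V_{s+1}}$. Lemma 3(d) extends the convergence to $[u\mathsf t_s,K\mathsf t_s]$. ∎

*Proof of Corollary 8.* Since $\mathcal Z_{s^*+1}=\{I\}$, Lemma 10 gives
$$\tau^*(\eta)\le C_{f,\eta}\Phi_{s^*+1}(G_0)=O(\mathsf t_{s^*}).$$
This bound holds for every $f\in H^1$.

If $s^*=1$, the lower bound follows from Lemma 3(b), because $\log\det G$ has bounded derivative. In the remaining cases $s^*$ is regular, and $\tau^*(\eta)\ge\tau_{s^*}(\delta)$ for $\delta<1-\eta$. We conclude by (ii), and by (iii) when $s^*$ is simple. ∎

## 4. A failure case: a leap two after a leap one

Suppose the learner has found an $s$-flat subspace and tilts it by an angle $\theta$. The tilt loses correlation of order $\theta^2$. It can gain correlation of order $\theta^s$, by matching the link already fitted against the unlearned part of the target. For $s\ge3$ the loss dominates. For $s=2$ the two effects have the same order, and the outcome depends on the coefficients.

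**Theorem 13.** *Fix $r\ge q$ and $\eta\in(0,1)$. The following targets have leaps $\{1,2\}$.*

(i) *For $f=z_1+h_2(z_1)+2h_2(z_2)$, we have $\tau^*(\eta)=\Theta(\log d)$.*

(ii) *Let $a\in(0,1]$ and $b=(1+a)/2$. For*
$$f=2z_1+h_2(z_1)+(4-b)h_2(z_3)+z_2\big(h_2(z_1)+b\,h_2(z_3)\big),$$
*we have $\tau^*(\eta)=d^{a+o(1)}$.*

*Proof of (i).* Here $V_2=\mathbb Re_1$, $V_3=\mathbb R^2$ and
$$\ell=G_{11}+G_{11}^2+4G_{12}^2+4G_{22}^2.$$
Hence $\mathcal Z_2=\{\Pi_{V_2},I\}$. Equation (1) gives $\dot G_{12}=c(G)G_{12}$, where $c$ is a polynomial with $c(\Pi_{V_2})=2$.

Choose a neighborhood of $\Pi_{V_2}$ on which $c\ge1$. By Lemma 10, the flow spends time $O(\log d)$ outside it before $\tau^*(\eta)$. Almost surely $\Xi_{12}\ne0$, and $|G_{12}|\le1$ always, so $\int_0^tc(G)\le\log d+O(1)$ for all $t$. The time spent inside the neighborhood is therefore also $O(\log d)$. The lower bound follows from Lemma 3(b). ∎

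In (ii), the first learned direction tilts exponentially towards $e_3$ while $e_2$ is being found. Learning $e_2$ cancels the instability exactly, at a moment when the tilt has size $d^{-a/2+o(1)}$. The tilt then grows at a cubic rate, which takes time $d^{a+o(1)}$. Appendix C gives the proof.

## 5. Conclusions

**Summary.** At every regular leap, a homogeneous ODE with Wishart initial data gives both the plateau and the escape time. The order of the learning time is determined by the leap exponents, unless they form the set $\{1,2\}$. In that case every exponent in $[0,1]$ occurs.

**Limitations and Future Work.** For a leap that is not simple, we obtain the law of the first escape but do not describe the further saddles that may occur on the same timescale. For a leap two following a leap one, we give no general formula for the escape time. All results concern the population flow with $q$ fixed.

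## Organization of the Appendix

Appendix A proves Lemma 11, Appendix B proves Lemma 12, and Appendix C proves Theorem 13(ii). We use three standard facts of semialgebraic geometry [BCR98, Dri98].

- **Choice.** A semialgebraic family of nonempty sets has a semialgebraic selection.
- **Puiseux.** A bounded semialgebraic function of $x\in(0,c)$ is, near $0$, a convergent power series in $x^{1/n}$ for some $n$.
- **Sard.** A polynomial restricted to a sphere has finitely many critical values.

## Appendix A. Confinement: proof of Lemma 11

Let $S\ne\mathbb R^q$ be $s$-flat. Write $\Pi=\Pi_S$ and $\rho=\rho_S(G)$.

### A.1 The transverse gradient

**Lemma 14.** *For $s\ge2$ and all $k$, $\ \operatorname{tr}(QN_kQ)\le e\,k^s\|f_k\|^2\rho^{s-1}$.*

*Proof.* The left side vanishes if $k<s$, so let $n=k-1\ge1$. By Cauchy–Schwarz,
$$G\preceq(1+\tfrac1n)\Pi G\Pi+(1+n)QGQ\preceq(1+\tfrac1n)(\Pi+n\rho Q).$$
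For $x\in S^\perp$, the function $\partial_xf_k$ has degree $n$ and transverse degree at least $s-1$. If $n\rho\le1$, taking tensor powers gives
$$\|\partial_xf_k\|_G^2\le e(n\rho)^{s-1}\|\partial_xf_k\|^2.$$
If $n\rho>1$, this holds because $G\preceq I$. Now sum over an orthonormal basis of $S^\perp$ and use $\|\nabla f_k\|^2=k\|f_k\|^2$. ∎

By (1),
$$\dot\rho=4\sum_kR_k,\qquad R_k=\operatorname{tr}(QN_kG)-\operatorname{tr}(QGN_kG).$$
Since $(I-2G)N_k(I-2G)\succeq0$, we have
$$4R_k\le\operatorname{tr}(QN_kQ)\le e\,k^s\|f_k\|^2\rho^{s-1}.\tag{7}$$
This controls $\rho$ only up to a small multiple of $\mathsf t_{s-1}$. To reach every multiple, we gain a power of $\varepsilon$ in each fixed degree.

### A.2 A Łojasiewicz inequality

Fix $k$ and write $G=MM^\top$ with $M$ square. Let $\sigma_1^2\ge\dots\ge\sigma_q^2$ be the eigenvalues of $M^\top N_kM$. The $\sigma_i$ are the singular values of $\sqrt k\,M^*F_k$, unfolded as a $q\times q^{k-1}$ matrix and padded with zeros if $k=1$. They depend only on $G$. Put $J_k=\operatorname{tr}((I-G)N_k)$.

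**Lemma 15.** *There are $c,C>0$ and $\vartheta\in(0,1)$, depending only on $F_k$, such that $\sigma_i\le c$ implies $\sigma_i^\vartheta\le C\sqrt{J_k}$.*

*Proof.* We follow Kurdyka's proof of the gradient inequality [Kur98]. Regard $M$ as the top block of a $2q\times q$ matrix $U$ with orthonormal columns. Every $G$ arises in this way.

Along a $C^1$ curve, split $U'=U\Omega+X$, where $\Omega$ is skew-symmetric and $X=(I-UU^\top)U'$. The first term is a right rotation and does not affect $\sigma_i$. The top block $X_1$ of $X$ satisfies $X_1X_1^\top\preceq\|U'\|^2(I-G)$.

The derivative of $M^*F_k$ in the direction $X_1$ is a sum of $k$ tensors. Each has squared norm $k^{-1}\operatorname{tr}(X_1^\top N_kX_1)\le k^{-1}\|U'\|^2J_k$. Singular values are $1$-Lipschitz, so wherever $\sigma_i'$ exists,
$$|\sigma_i'|\le k\|U'\|\sqrt{J_k}.\tag{8}$$

If $\sigma_i$ takes no small positive values, there is nothing to prove. Otherwise its range, being semialgebraic, contains an interval $(0,c)$. Choose semialgebraically a minimizer $U(x)$ of $J_k$ on the compact set $\{\sigma_i=x\}$. Its Puiseux expansion gives $\|U'(x)\|\le Cx^{-\vartheta}$ near $0$, for some $\vartheta\in(0,1)$. Along this curve $\sigma_i'=1$, so (8) yields $x^\vartheta\le C\sqrt{J_k(U(x))}$. By minimality, the same bound holds on the whole level set. Finally take the largest $\vartheta$ over $i$. ∎

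### A.3 End of the proof

After a right rotation, assume $M^\top N_kM=\operatorname{diag}(\sigma_i^2)$. Let $m_i$ be the columns of $M$, and put $\theta_i=|Qm_i|\le\min(1,\sqrt\rho)$. Then $\operatorname{tr}(QGN_kG)=\sum_i\sigma_i^2\theta_i^2$, and
$$\operatorname{tr}(QN_kG)=k\sum_{i_1,\dots,i_k}F_k(Qm_{i_1},m_{i_2},\dots,m_{i_k})\,F_k(m_{i_1},\dots,m_{i_k}).$$

In a given summand, let $i$ be the index among $i_1,\dots,i_k$ with the largest $\theta_i$. The second factor is at most $\sigma_i$ in absolute value. In the first factor, split each argument along $S\oplus S^\perp$. By flatness, only terms with at least $s$ arguments in $S^\perp$ survive. This factor is therefore at most $C_k\theta_i^s$ in absolute value. Hence
$$R_k\le\sum_i\sigma_i\theta_i^2\,(C_k\theta_i^{s-2}-\sigma_i).$$

A term is positive only if $\sigma_i\le C_k\rho^{(s-2)/2}$. Since $s\ge3$, Lemma 15 applies to such $\sigma_i$ when $\rho$ is small. Writing $\sigma_i=\sigma_i^{1-\vartheta}\sigma_i^\vartheta$, we get
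$$R_k\le C_k\,\rho^{s/2+\kappa_k}\sqrt{J_k},\qquad\kappa_k=(1-\vartheta)(s-2)/2>0.\tag{9}$$
By Lemma 3(b), $\int_0^\infty J_k\,dt\le\frac14\log\det G_0^{-1}=O(\log(1/\varepsilon))$.

Suppose $\rho\le2\rho_0$ on $[0,t]$, where $t\le K\varepsilon^{2-s}$ and $\rho_0\asymp\varepsilon$. Use (9) and Cauchy–Schwarz for $k\le n$, and (7) for $k>n$:
$$\rho_t-\rho_0\le\sum_{k\le n}C_k\,\varepsilon^{1+\kappa_k}\sqrt{K\log(1/\varepsilon)}+CK\varepsilon\sum_{k>n}k^s\|f_k\|^2.$$
Choose $n$, independent of $\varepsilon$, so that the second term is below $\rho_0/2$. The first term is $o(\varepsilon)$. So $\rho$ cannot reach $2\rho_0$ by time $K\mathsf t_{s-1}$. ∎

## Appendix B. The saddle dynamics: proof of Lemma 12

Write $\Pi=\Pi_S$, $\rho=\rho_S$, $P=P_s$ and $\tau=\tau_s(\delta)$. By Lemma 3(d), $\|G-\Pi\|\le C\sqrt\delta+o(1)$ on $[t_0,\tau]$. The smallness conditions on $\delta$ below depend only on $f$.

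**Step 1: coordinates.** In blocks along $S\oplus S^\perp$, set
$$A=G_{11},\qquad\Theta=G_{21}A^{-1},\qquad Y=G/S=G_{22}-\Theta A\Theta^\top,\qquad y=\operatorname{tr}Y.$$
Thus $y\le\rho\le y+|\Theta|^2$. If $S=\{0\}$, then $A$ and $\Theta$ are absent. Otherwise $s\ge3$.

The block row $\mathsf b=(-\Theta,I)$ satisfies $\mathsf bG=(0,Y)$. Differentiating gives $\dot Y=\mathsf b\dot G\mathsf b^\top$ and $\dot\Theta A=\mathsf b\dot G\binom I0$. By (1),
$$\dot Y=2(\tilde NY+Y\tilde N^\top),\qquad\tilde N=N_{22}-\Theta N_{12}-YN_{22},\tag{10}$$
$$\dot\Theta=2(N_{21}+N_{22}\Theta-\Theta N_{11}-\Theta N_{12}\Theta)+2YN_{21}A^{-1}-4Y(N_{21}+N_{22}\Theta).\tag{11}$$

**Step 2: the tilt relaxes.** Lemma 14 gives $|N_{22}|\le C\rho^{s-1}$. Since $N\succeq0$ is bounded, it follows that $|N_{21}|\le C\rho^{(s-1)/2}$. By Lemma 2 and continuity, $N_{11}\succeq cI$. As $s\ge3$, the term $|\Theta|^{s-1}$ can be absorbed, and (11) yields
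$$\tfrac d{dt}|\Theta|\le-c|\Theta|+Cy^{(s-1)/2}.$$

By (10), $|\dot y|/y\le4\|\tilde N\|$, which is small with $\delta$. So the ratio $x=|\Theta|/y^{(s-1)/2}$ satisfies $\dot x\le-cx/2+C$. At $t_0$ this ratio is at most a power of $1/\varepsilon$, since $y\ge g_q\gtrsim\varepsilon$. With $t_1=t_0+\log^2(1/\varepsilon)$, we conclude that
$$|\Theta|\le C_f\,y^{(s-1)/2}\quad\text{and}\quad\rho\le2y\qquad\text{on }[t_1,\tau].\tag{12}$$
Moreover $\int_0^{t_1}\operatorname{tr}N_{22}=O(\varepsilon^{s-1}t_1)\to0$. Lemma 3(c) then gives $Y_{t_1}/\varepsilon\to\Xi/S$.

**Step 3: expansion of the gradient.** We claim that, as $G\to\Pi$ subject to (12),
$$N_{22}=\nabla P(Y)+o(y^{s-1}),\qquad N_{21}=o(y^{(s-1)/2}).\tag{13}$$
It suffices to consider sequences with $Y/y\to\hat Y$. Factor $G=MM^\top$ with
$$M=\begin{pmatrix}A^{1/2}&0\\\Theta A^{1/2}&Y^{1/2}\end{pmatrix}=(I\oplus\sqrt y\,I)\,\hat M.$$
By (12), $\hat M\to I\oplus\hat Y^{1/2}$. The factor $I\oplus\sqrt yI$ multiplies a term of transverse degree $j$ by $y^{j/2}$. For $x\in S^\perp$ it follows that, in each degree,
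$$y^{-(s-1)/2}M^*\partial_xf\longrightarrow(I\oplus\hat Y^{1/2})^*\partial_xf^{(s)}.$$
Lemma 14 and dominated convergence give convergence in $L^2$. Taking inner products proves the first part of (13).

For $z\in S$ we have $M^*\partial_zf\to\partial_zf_S$ in $L^2$. This limit has transverse degree zero, so it is orthogonal to the previous one. That proves the second part.

Write $Y=BB^\top$, with $\dot B=2\tilde NB$ and $B_{t_1}=Y_{t_1}^{1/2}$. By (10), (12) and (13),
$$|\dot B-\nabla\pi(B)|\le\omega(\|G-\Pi\|)\,|B|^{2s-1}\qquad\text{on }[t_1,\tau],\tag{14}$$
where $\omega$ depends only on $f$ and $\omega(0+)=0$.

**Step 4: the plateau.** While $y=O(\varepsilon)$, Lemma 3(d) gives $G=\Pi+o(1)$. By (14), the path $u\mapsto\varepsilon^{-1/2}B_{t_1+u\mathsf t_s}$ then solves $\dot B=\nabla\pi(B)+o(1)$. Grönwall's lemma gives
$$Y_{t_1+u\mathsf t_s}/\varepsilon\longrightarrow\mathsf Y_s(u)$$
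uniformly on $[0,U]$ for each $U<T_s$. In particular, $\liminf\tau/\mathsf t_s\ge T_s$.

On this interval, (11) and (13) give $\frac d{dt}|\Theta|\le-c|\Theta|+o(\varepsilon)$. By Lemmas 2 and 3(b), $\sum_{i\le\dim S}(1-g_i)$ decays exponentially. Both quantities are therefore $o(\varepsilon)$ when $u$ is bounded away from zero. Since $G=A\oplus Y+O(|\Theta|)$, Weyl's inequality gives $A=I+o(\varepsilon)$. As $t_1=o(\mathsf t_s)$, this proves (i).

**Step 5: the escape.** Let $2\kappa$ be the smallest positive critical value of $\pi$ on the unit sphere. Along (4) we have $y\to\infty$, so $\int y^{s-1}du=\infty$ by (5). The second identity in (5) then shows that $\pi(\hat B)$ increases to a positive critical value. Hence, for $U$ close to $T_s$ and $\varepsilon$ small, the actual flow has $\pi(\hat B)>\kappa$ at time $t_1+U\mathsf t_s$.

By (14), the actual flow satisfies the two identities (5) up to errors $O(\omega y^s)$ and $O(\omega y^{s-1})$. On the compact level set $\{\pi=\kappa\}$, the norm of the spherical gradient is bounded below. For small $\delta$, the flow therefore cannot cross this level downwards, and
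$$\dot y\ge2s\kappa\,y^s\qquad\text{on }[t_1+U\mathsf t_s,\tau].$$
Integrating gives
$$\limsup\tau/\mathsf t_s\le U+C\big(\operatorname{tr}\mathsf Y_s(U)\big)^{1-s}.$$
Letting $U\uparrow T_s$ proves (ii).

Finally, the time between $y=\delta/4$ and $\tau$ is $O_\delta(1)$. During it, $\rho$ rises by at least $\delta/2$, by (12). Lemma 3(a) and Cauchy–Schwarz show that $\ell$ gains a constant $c_\delta>0$. Since $\ell(G_{t_0})\to\ell(\Pi)$, we obtain (6). ∎

## Appendix C. Fractional exponents: proof of Theorem 13(ii)

The linear term puts $e_1$ in $V_2$, and the term $z_2h_2(z_1)$ then puts $e_2$ there. The variable $z_3$ occurs only with degree two. Hence $V_2=\operatorname{span}(e_1,e_2)$ and $V_3=\mathbb R^3$.

Write $\Lambda=\log(1/\varepsilon)$, $\beta=4-b$, $\Pi_1=\operatorname{diag}(1,0,0)$ and $\Pi_2=\operatorname{diag}(1,1,0)$.

**Equations of motion.** Formula (2) gives
$$\begin{aligned}\ell={}&4G_{11}+(1+G_{22})G_{11}^2+2(\beta+bG_{22})G_{13}^2+(\beta^2+b^2G_{22})G_{33}^2\\&+2G_{11}G_{12}^2+4b\,G_{12}G_{13}G_{23}+2b^2G_{33}G_{23}^2.\end{aligned}$$
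Here $N_{ii}=\partial\ell/\partial G_{ii}$, and $N_{ij}=\frac12\partial\ell/\partial G_{ij}$ for $i<j$. The function $\ell$ is invariant under changing the sign of any coordinate. For $\{i,j,k\}=\{1,2,3\}$, equation (1) therefore takes the form
$$\dot G_{ii}=4G_{ii}(1-G_{ii})N_{ii}+O(G_{ij}^2+G_{ik}^2),\tag{15}$$
$$\dot G_{ij}=c_{ij}(G)\,G_{ij}+O(|G_{ik}G_{kj}|),\tag{16}$$
with polynomials $c_{ij}$. At a diagonal matrix,
$$c_{ij}=2\Big[N_{ii}(1-2G_{ii})+N_{jj}(1-2G_{jj})+\frac{\partial N_{ij}}{\partial G_{ij}}(G_{ii}+G_{jj}-2G_{ii}G_{jj})\Big].$$
This yields the following values.

| $G$ | diagonal of $N$ | $c_{12}$ | $c_{13}$ | $c_{23}$ |
|---|---|---|---|---|
| $0$ | $(4,0,0)$ | $8$ | $8$ | $0$ |
| $\Pi_1$ | $(6,1,0)$ | $-6$ | $2(1-a)$ | $2$ |
| $\Pi_2$ | $(8,1,0)$ | $-18$ | $0$ | $-2$ |

**Step 1: the first direction.** Put $w=G_{22}+G_{33}$, and let $t_1$ be the first time at which $G_{11}=1/2$. From (15) and $G_{ij}^2\le G_{ii}G_{jj}$,
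$$\dot G_{11}/G_{11}=4(1-G_{11})N_{11}+O(w),\qquad\dot w=O(w\operatorname{tr}G).$$
While $t\le t_1$ and $w\le\sqrt\varepsilon$, the first rate is at least $7$. Thus $\int\operatorname{tr}G=O(1)$, and $w=O(\varepsilon)$ throughout $[0,t_1]$. The first rate also equals $16+O(\operatorname{tr}G)$, so $t_1=\Lambda/16+O(1)$.

**Step 2: the second direction.** Let $t^\dagger\le3\Lambda$ be maximal such that $G_{33}\le\varepsilon^{a/2}$ and $|G_{12}|\le\varepsilon^{1/4}$ on $[0,t^\dagger]$. Then $t^\dagger>t_1$, and all off-diagonal entries are $o(1)$ up to $t^\dagger$. On $[t_1,t^\dagger]$, (15) gives $\dot G_{11}\ge8(1-G_{11})-o(1)$. Hence $\int_{t_1}^{t^\dagger}(1-G_{11})=o(\Lambda)$.

Since $N_{33}=O(G_{33})$, Lemma 3(c) gives $G/V_2\asymp\varepsilon$ up to $t^\dagger$. Put
$$\Delta=G_{11}G_{22}-G_{12}^2=\frac{\det G}{G/V_2}\in(0,1].$$
We have $\Delta_{t_1}\asymp\varepsilon$, because $G_{11}g_3\le\Delta\le G_{22}$. On $[t_1,t^\dagger]$ we also have $\operatorname{tr}((I-G)N)=1-\Delta+O(1-G_{11})+o(1)$. By Lemma 3(b),
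$$\log\Delta_t=-\Lambda+4\int_{t_1}^t(1-\Delta)+o(\Lambda).$$
So $\Delta_{u\Lambda}\to0$ for $u<5/16$. Since $\log\Delta\le0$, the integral of $1-\Delta$ beyond time $5\Lambda/16$ is $o(\Lambda)$. Consequently
$$\int_0^{t^\dagger}\|G_t-D(t/\Lambda)\|\,dt=o(\Lambda),\tag{17}$$
where $D$ equals $0$, $\Pi_1$, $\Pi_2$ on $[0,\frac1{16})$, $[\frac1{16},\frac5{16})$, $[\frac5{16},3]$ respectively.

**Step 3: the off-diagonal entries.** Fix $0<\kappa\le a/4$. Define continuous functions $\phi_{ij}$, affine on each of these three intervals, as follows.

| | $u=0$ | $u=1/16$ | $u=5/16$ | final slope |
|---|---|---|---|---|
| $\phi_{12}$ | $1$ | $1/2$ | $1/2$ | $2$ |
| $\phi_{13}$ | $1$ | $1/2$ | $a/2$ | $0$ |
| $\phi_{23}$ | $1-\kappa$ | $1-\kappa$ | $1/2-\kappa$ | $2$ |

Comparing the two tables gives $c_{ij}(D(u))\le-\phi_{ij}'(u)$, with equality for the pair $13$. Checking the breakpoints and final slopes gives $\phi_{ik}+\phi_{kj}\ge\phi_{ij}+\kappa$ for each pair.

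Suppose $|G_{ij}|\le\varepsilon^{\phi_{ij}-\kappa/4}$ for all three pairs up to time $t=u\Lambda\le t^\dagger$. Then (16), (17) and variation of constants give
$$G_{ij}(t)=G_{ij}(0)\exp\Big(\int_0^tc_{ij}(G)\Big)+O\big(\varepsilon^{\phi_{ij}(u)+\kappa/2-o(1)}\big).$$
The first term is at most $\varepsilon^{\phi_{ij}(u)-o(1)}$ in absolute value. The assumed bounds hold at time zero and improve themselves, so they persist up to $t^\dagger$.

Since $\Xi_{13}\ne0$ almost surely, and $\kappa$ is arbitrary, we obtain
$$|G_{13}(u\Lambda)|=\varepsilon^{\phi_{13}(u)+o(1)},\qquad|G_{12}|+|G_{23}|\le\varepsilon^{1/2-o(1)}.$$
By (15), $\dot G_{33}=O(G_{33}^2+G_{13}^2+G_{23}^2)$, so $G_{33}\le\varepsilon^{a-o(1)}$. Both constraints defining $t^\dagger$ are thus strict, and $t^\dagger=3\Lambda$. With $\xi=G_{13}$ and $\rho=G_{33}$, we have shown
$$|\xi_{3\Lambda}|=\varepsilon^{a/2+o(1)},\qquad\rho_{3\Lambda}\le\varepsilon^{a-o(1)}.\tag{18}$$

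**Step 4: the slow escape.** Fix a small $\delta<1-\eta$ and let $\tau=\tau_2(\delta)>3\Lambda$. By (17) and Lemma 3(d), $\|G-\Pi_2\|\le C\sqrt\delta+o(1)$ on $[\Lambda,\tau]$. Put
$$\zeta=|G_{12}|+|G_{23}|+2-g_1-g_2.$$
On this interval, (16) and Lemma 3(b) give $\dot\zeta\le-\zeta$. Hence $\zeta\le\varepsilon^2$ on $[3\Lambda,\tau]$.

The matrix $I-G$ is within $\zeta$ of a rank-one matrix, so its $2\times2$ minors are $O(\varepsilon^2)$. Up to errors $O(\varepsilon^2)$, we therefore have
$$G_{12}=G_{23}=0,\qquad G_{22}=1,\qquad G_{11}=1-x,\quad\text{where }x=\frac{\xi^2}{1-\rho}.$$
Put $\nu=\beta^2+b^2\ge10$. Up to the same errors, $N_{11}=8-4x$, $N_{13}=8\xi$ and $N_{33}=2\nu\rho$. Substituting in (1) and in $\ell$, and using $\xi^2\le\rho$ and $\rho\gtrsim\varepsilon$, gives
$$\dot\xi=\xi\big[(4\nu-16)\rho-8\xi^2+O(\rho^2)\big]+O(\varepsilon^2),\qquad\dot\rho=O(\rho^2),$$
$$\ell=6+2(x-2\rho)^2+(\nu-8)\rho^2+O(\varepsilon^2).$$

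The equation for $\rho$ and (18) give $\tau\ge\varepsilon^{-a+o(1)}$.

For small $\delta$, the bracket in the equation for $\xi$ is at least $15\xi^2$. By (18), $|\xi_{3\Lambda}|^3\gg\varepsilon^2$. So $\frac d{dt}|\xi|\ge|\xi|^3$ on $[3\Lambda,\tau]$, which gives $\tau\le3\Lambda+\xi_{3\Lambda}^{-2}=\varepsilon^{-a+o(1)}$.

From time $\tau$ on, $\ell\ge6+\delta^2=\ell(\Pi_2)+\delta^2$, so the flow stays a fixed distance from $\Pi_2$. Since $\mathcal Z_2=\{\Pi_2,I\}$, Lemma 10 yields
$$\tau\le\tau^*(\eta)\le\tau+O(\Lambda).$$
Therefore $\tau^*(\eta)=d^{a+o(1)}$. ∎
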